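# Counting the Rounds of ThetaBoost on Imbalanced Training Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Karakoulas and Shawe-Taylor [2] introduced AdaUBoost, which divides the exponent of each positive example by a loss ratio $\beta\ge1$, and ThetaBoost, which afterwards moves the threshold. We determine how many rounds are needed before some threshold separates $n^+$ positive and $n^-$ negative examples that have margin $\gamma$. As printed, the algorithm can stall for ever if $\gamma<(\beta-1)/(\beta+1)$, and cannot if $\gamma$ exceeds this value. When the weak learner is given the gradient weights and the initial weights are balanced, the worst case is
$$(1+o(1))\,\frac{1+\beta}{2\gamma^2}\Big(\ln n^++\frac{\ln n^-}{\beta}\Big)$$
rounds, uniformly in $\beta$, as $\gamma\to0$ and $\ln n^\pm/\ln(1/\gamma)\to\infty$. The lower bound holds for exhaustive search over decision stumps. For small $\gamma$, the same construction holds the algorithm to essentially half the available margin. For large, polynomially imbalanced classes and small $\gamma$, the choice $\beta=\sqrt{\ln n^-/\ln n^+}$ has the best leading constant possible for any thresholded voting method.

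**Keywords:** boosting, lower bounds, unequal loss, imbalanced datasets, margins, convergence rates

## 1 Introduction

Karakoulas and Shawe-Taylor [2] bounded the weighted training error of AdaUBoost by a product of normalisation factors. They did not determine how quickly the product falls, or how much the final change of threshold can add. This paper answers both questions to leading order for small margins and large classes.

The printed algorithm first needs a repair, since its weak learner and its line search use different weights. For the repaired algorithm, the worst-case number of rounds is governed by
$$T_\beta=\frac{1+\beta}{2\gamma^2}\Big(\ln n^++\frac{\ln n^-}{\beta}\Big)
=\frac{(\sqrt{\ln n^+}+\sqrt{\ln n^-})^2}{2\gamma^2}+\frac{(\sqrt{\beta\ln n^+}-\sqrt{(\ln n^-)/\beta})^2}{2\gamma^2}.\tag{1}$$
For polynomially imbalanced classes, every voting method must pay the first term on the right. Our main result, Theorem 4.1, is that ThetaBoost also pays the whole of the second. For example, setting $\beta=n^-/n^+$ makes the worst case at least linear in the imbalance ratio. Setting $\beta=\sqrt{\ln n^-/\ln n^+}$ removes the second term, and improves on thresholded AdaBoost by a factor of up to two.

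The hard training set has two groups of features, one with almost twice the margin of the other. The algorithm's own reweighting doubles the apparent quality of the weaker group, so the stronger group goes unused.

## 2 Background to the Analysis

The training set $(x_i,y_i)$ has $n^+\ge1$ examples labelled $+1$ and $n^-\ge1$ labelled $-1$. The class $\mathcal H$ consists of $\pm1$-valued hypotheses and contains both constants. On Boolean inputs $x\in\{-1,1\}^d$ we always take $\mathcal H$ to be the *stumps*, that is, the functions $\pm x_j$ and $\pm1$.

**Definition 2.1** *The edge of $h$ under a distribution $D$ is $\sum_iD(i)y_ih(x_i)$. The training set has margin $\gamma>0$ if some convex combination $f$ of hypotheses satisfies $y_if(x_i)\ge\gamma$ for all $i$. A function $F$ separates the set if $\min_{y_i=1}F(x_i)>\max_{y_i=-1}F(x_i)$.*

Margin $\gamma$ guarantees a hypothesis of edge at least $\gamma$ under every distribution. ThetaBoost outputs $\operatorname{sgn}(F_T-\theta)$, with $F_T$ computed as in Figure 1. Some choice of $\theta$ makes this classifier consistent exactly when $F_T$ separates, so our lower bounds cover both threshold formulas of [2] and any other.

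Write $b_+=1/\beta$, $b_-=1$ and $b_i=b_{y_i}$.

> 1. Give each positive example weight $D_1(i)=w^+>0$ and each negative example weight $w^->0$, where $w^+n^++w^-n^-=1$.
> 2. For $t=1,\dots,T$:
>    - let $Q_t$ be the distribution proportional to $b_iD_t(i)$;
>    - choose $h_t\in\mathcal H$ of largest edge under $D_t$ (**rule D**) or under $Q_t$ (**rule Q**), breaking ties arbitrarily;
>    - let $\alpha_t$ minimise $Z(\alpha)=\sum_iD_t(i)e^{-\alpha b_iy_ih_t(x_i)}$, and put $Z_t=Z(\alpha_t)$;
>    - set $D_{t+1}(i)=D_t(i)e^{-\alpha_tb_iy_ih_t(x_i)}/Z_t$.
> 3. Return $F_T=\sum_{t\le T}\alpha_th_t$.

Figure 1: AdaUBoost with an exhaustive weak learner.

If some $h_t$ makes no errors, it is returned at once, and we ignore this case below. Rule D trains the weak learner on the distribution prescribed in [2]. Rule Q uses the gradient of the loss, following Mason et al. [6]. Both give AdaBoost when $\beta=1$.

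**Definition 2.2** *The start is balanced if $w^+n^+=\beta/(1+\beta)$. Equivalently, $Q_1$ gives each class weight $1/2$.*

Unwinding the updates gives the identity of [2, 12],
$$\sum_iD_1(i)e^{-b_iy_iF_T(x_i)}=\prod_{t\le T}Z_t.\tag{2}$$
Within a round, let $\pi$ be the $Q_t$-weight of the positive class, let $r$ be the $Q_t$-edge of $h_t$, and put $m_k=\sum_iD_t(i)b_i^k$.

After a step of size $\alpha$, the $Q$-edge of $h_t$ has the sign of $-Z'(\alpha)$. The line search therefore leaves this edge at zero. In particular, a round that uses a constant hypothesis leaves $\pi=1/2$. Since $Z'(0)=-m_1r$, $Z'(\alpha_t)=0$ and $b_i\le1$, we also have
$$m_1r=\int_0^{\alpha_t}Z''(a)\,da,\qquad 1-Z_t=\int_0^{\alpha_t}aZ''(a)\,da,\qquad Z''(0)=m_2,\qquad |(\ln Z'')'|\le1.\tag{3}$$

The closest earlier lower bounds on rounds are those of Freund [1] and Klein and Young [3]. They have order $\gamma^{-2}\ln(n^++n^-)$ and concern general methods, so they do not detect a dependence on $\beta$. Telgarsky [13] proves geometric convergence under weak learnability for a broad family of losses. Unequal exponents also underlie the algorithm of Masnadi-Shirazi and Vasconcelos [5], and such variants are compared with AdaBoost in [4, 8]. We know of no earlier matching bounds in $\beta$.

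Concerning margins, Rätsch and Warmuth [9] show that AdaBoost attains at least half the best margin in the limit. Rudin, Daubechies and Schapire [10] use cyclic behaviour to show that it can miss the best margin even with an exhaustive learner. In [11] the guarantee of [9] is shown to be tight for a learner allowed to return suboptimal hypotheses. We borrow from these two papers the idea of keeping the edges nearly constant. Here this has to be achieved under exhaustive search and for every $\beta$.

## 3 Unequal Exponents

We begin with the guarantees. Put $\kappa=(1+\beta)^2/(4\beta)$, the constant in Kantorovich's inequality.

**Lemma 3.1** *If $r\ge\gamma>0$, then $\ln(1/Z_t)\ge\gamma^2/\big(2\kappa(1+4\gamma/3)\big)$.*

**Proof**: Since $(1-b_i)(b_i-1/\beta)=0$, we have $m_2=(1+1/\beta)m_1-1/\beta$. Hence
$$\kappa m_1^2-m_2=\frac1\beta\Big(\frac{(1+\beta)m_1}2-1\Big)^2\ge0 .$$
As in the proof of Bernstein's inequality, the bound $k!\ge2\cdot3^{k-2}$ gives
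$$Z(\alpha)\le1-\alpha m_1\gamma+\frac{\alpha^2m_2}{2(1-\alpha/3)}\qquad(0\le\alpha<3).$$
Taking $\alpha=m_1\gamma/(m_2+m_1\gamma/3)$ yields
$$\ln\frac1{Z_t}\ge1-Z_t\ge\frac{\gamma^2}{2\big(m_2/m_1^2+\gamma/(3m_1)\big)} .$$
Finally, $m_2/m_1^2\le\kappa$ and $1/m_1\le\beta\le4\kappa$. ∎

**Theorem 3.2** *On a training set with margin $\gamma$, rule Q with the balanced start produces a separating $F_T$ for every $T>(1+4\gamma/3)T_\beta$.*

**Proof**: Let $s=\beta/(1+\beta)$, and let $L_\pm$ be the averages of $e^{-b_iy_iF_T(x_i)}$ over the two classes. At most $n^+L_+e^{\theta/\beta}$ positives have $F_T\le\theta$, and at most $n^-L_-e^{-\theta}$ negatives have $F_T\ge\theta$.

Choose $\theta$ to make these two numbers equal. Since $s/\beta=1-s$, their common value is
$$(n^+L_+)^s(n^-L_-)^{1-s}\le(n^+)^s(n^-)^{1-s}\big(sL_++(1-s)L_-\big)=(n^+)^s(n^-)^{1-s}\prod_tZ_t .$$
This is less than one by Lemma 3.1, because $2\kappa\big(s\ln n^++(1-s)\ln n^-\big)=\gamma^2T_\beta$. ∎

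The proof uses only that each $h_t$ has $Q_t$-edge at least $\gamma$. Rule D need not deliver a positive $Q_t$-edge at all.

**Theorem 3.3** *Let $\beta>1$ and $\gamma_\beta=(\beta-1)/(\beta+1)$, and use rule D.*

1. *If $\gamma>\gamma_\beta$, then from the balanced start the bound of Theorem 3.2 holds with $\gamma$ replaced by $(\gamma-\gamma_\beta)/(1-\gamma\gamma_\beta)$.*
2. *If $0<\gamma<\gamma_\beta$, there are Boolean training sets with margin $\gamma$ and any prescribed rational ratio $n^-/n^+$ on which every $F_T$ is constant, provided that $|w^+n^+-w^-n^-|\ge\gamma_\beta$.*

The proviso holds for the balanced start. It also holds for the choices $w^+/w^-=\beta$ and $w^+=w^-$ of [2] once $n^-/n^+$ is large enough.

**Proof**: For the first part, the ratio of correctly to wrongly classified weight is at least $(1+\gamma)/(1-\gamma)$ under $D_t$. Passing to $Q_t$ divides it by at most $\beta$. This rearranges to $r\ge(\gamma-\gamma_\beta)/(1-\gamma\gamma_\beta)$.

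For the second part, take a sign vector whose mean $\mu$ lies in $[\gamma,\gamma_\beta)$. Use its cyclic shifts as positives and their negations as negatives, repeating each list as often as needed. The average of the features has margin $\mu$.

While the weights are constant on each class, every feature has edge $\mu$. The first round therefore picks a constant and leaves $\pi=1/2$. The positives now have $D$-weight $\beta/(1+\beta)$, so the constant $+1$ has $D$-edge $\gamma_\beta>\mu$ and is picked next. Its $Q$-edge is zero, so its coefficient is zero, and this round repeats for ever. ∎

From now on we use rule Q.

## 4 The Lower Bound for ThetaBoost

**Theorem 4.1** *For every $\varepsilon\in(0,1)$ there is $\gamma_0>0$ such that the following holds for all $0<\gamma\le\gamma_0$, all $\beta\ge1$ and all $n^+,n^-\ge\gamma^{-7/\varepsilon}$. There is a Boolean training set with these class sizes and margin $\gamma$ on which, under rule Q and for every choice of $w^\pm$, no $F_T$ with $T\le(1-\varepsilon)T_\beta$ separates.*

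We need two lemmas. The first shows that the edges of features with a fixed sum respond almost linearly to reweighting.

Let $\Omega_k=\{z\in\{-1,1\}^N:\sum_jz_j=k\}$. Given positive even integers $K\le N$, put $\mu=K/N$. For $\xi\in\mathbb R^N$, let $P_\xi$ be the distribution on $\Omega_K$ proportional to $e^{-\xi\cdot z}$.

**Lemma 4.2** *If $\sum_j\xi_j=0$ and $\|\xi\|_\infty\le4\mu$, then $E_\xi z_i=\mu-\xi_i+O(\mu^2)$, with an absolute implied constant.*

**Proof**: Let $p_{ij}=P_\xi(z_i\ne z_j)$. Exchanging coordinates $i$ and $j$ shows that
$$E_\xi z_i-E_\xi z_j=2p_{ij}\tanh(\xi_j-\xi_i).$$
For $j,k\ne i$, exchanging coordinates $j$ and $k$ shows that $p_{ij}\le e^{16\mu}p_{ik}$. Moreover, $\sum_{j\ne i}p_{ij}=(N-KE_\xi z_i)/2$. Thus $p_{ij}=1/2+O(\mu)$ for $j\ne i$, and
$$E_\xi z_i-E_\xi z_j=\xi_j-\xi_i+O(\mu^2).$$
Average over $j$. ∎

The second lemma describes the resulting dynamics. The largest edge is repeatedly reset to zero, and what it loses is shared among the others.

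Start from $q\in\mathbb R^N$ with $q_j=(2j-1)/N$. A *$C$-move* picks $j$ with $q_j\ge\max_kq_k-C/N$, adds a number $d$ to every coordinate, and subtracts $Nd$ from coordinate $j$. The number $d$ is arbitrary, subject to leaving $|q_j|\le C/N$. The mean of $q$ is always $1$.

**Lemma 4.3** *Let $C\ge1$ and $0<\delta\le1$, and let $N$ be large enough in terms of $C$ and $\delta$. Along any sequence of $C$-moves,*
$$|\max_jq_j-2|\le\delta,\qquad\min_jq_j\ge-C/N,\qquad|Nd-2|\le\delta .$$

**Proof**: Let $d_t$ be the increment in move $t$. Introduce a fictitious past in which $d_s=2/N$ for $s\le0$ and coordinate $j$ was picked at time $1-j$. Assume inductively that $|Nd_s-2|\le\delta$ for all $s\le t$, so that $1/N\le d_s\le3/N$.

Let $\sigma_j\le t$ be the last time that $j$ was picked. After move $t$,
$$\Big|q_j-\sum_{\sigma_j<s\le t}d_s\Big|\le C/N.\tag{4}$$
This gives the bound on the minimum.

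Let $k$ have the smallest $\sigma_k$, and put $B=\lceil3C\rceil+1$. A coordinate picked at a time in $[\sigma_k+B,\,t]$ is left more than $C/N$ below coordinate $k$. That difference persists while neither is picked, so the coordinate is not picked again by time $t$. The interval therefore contains at most $N$ times.

It follows that the ages $t-\sigma_j$ are $N$ distinct integers in $[0,N+B)$, and that the $i$th smallest is $i+O(1)$. Here and below the constants depend only on $C$. By (4), the corresponding coordinate equals $\sum_{l=0}^{i-1}d_{t-l}+O(1/N)$. Taking the maximum $M$ and the mean of the coordinates gives
$$M=\sum_{l=0}^{N-1}d_{t-l}+O(1/N),\qquad1=\sum_{l=0}^{N-1}(1-l/N)\,d_{t-l}+O(1/N).$$
Subtract twice the second equation from the first. Since $\sum_l(2l/N-1)=-1$,
$$M-2=\sum_{l=0}^{N-1}(2l/N-1)(d_{t-l}-2/N)+O(1/N).$$
As $\sum_l|2l/N-1|\le N/2+1$, we obtain $|M-2|\le\delta/2+O(1/N)$. The next move has $(N-1)d_{t+1}=M+O(1/N)$, which closes the induction for large $N$. ∎

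**Proof of Theorem 4.1**:

*Parameters.* Fix an even $K\ge4$ with
$$\frac{(2K-2)^2}{(2K+2)(2K+1)}>1-\frac\varepsilon2.\tag{5}$$
Let $N$ be the largest even integer not exceeding $(2K-2)/\gamma$. Put $\mu=K/N$ and $g=(1+1/\beta)/2\in(1/2,1]$. All implied constants depend on $K$ alone, and in particular not on $\beta$.

We take $\gamma_0$ small enough that $N$ is as large as required below and $N^6<\gamma^{-7}$. Then $n^\pm>N^{6/\varepsilon}$. Define
$$X=\beta\ln\frac{n^+}{N^2},\qquad Y=\ln\frac{n^-}{N^2},\qquad\Lambda=\frac{X+Y}{2K+2},\qquad k=K-2\Big\lfloor\frac X{2\Lambda}\Big\rfloor .$$
Since $X,Y>0$ and $(X+Y)/(2\Lambda)=K+1$, the even integer $k$ satisfies
$$0\le(K-k)\Lambda\le X,\qquad0\le(K+k)\Lambda\le Y.\tag{6}$$
Finally, let $\xi^0_j=(\mu/g)\big(1-(2j-1)/N\big)$. This vector has sum zero and $\|\xi^0\|_\infty\le2\mu$.

*The training set.* Inputs have the form $(u,v)\in\{-1,1\}^{2N}$. For each label $y$, draw $n^y-1$ independent *ordinary* examples $(yz,yz')$, where $z\sim P_{b_y\xi^0}$ and, independently, $z'$ is uniform on $\Omega_{2K-2}$.

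Add two *twins*, one of each label. They share the same $u\in\Omega_k$, and each has $yv\in\Omega_{2K-2}$.

The average of the $v$-features has margin $(2K-2)/N\ge\gamma$ on every example. No function of $u$ alone separates the twins. It therefore suffices to show that no $v$-feature is used in the first $(1-\varepsilon)T_\beta$ rounds.

*Fixing the sample.* Consider the functions $\phi\,e^{-\zeta\cdot z}$, where $\phi$ is $1$, a coordinate of $z$ or a coordinate of $z'$, and $\|\zeta\|_\infty\le6\mu$. They are bounded by $e^{6K}$ and are $e^{6K}$-Lipschitz in $\zeta$ for the $\ell_1$ norm.

A grid of spacing $N^{-3}$ for $\zeta$ has $e^{O(N\ln N)}$ points. At each one, Hoeffding's inequality bounds the probability that a class's sample mean deviates from its expectation by more than $N^{-2}$ by $2\exp(-N^2e^{-12K}/2)$. We can therefore fix a sample on which, in both classes and for all $\phi$ and $\zeta$, the means over the ordinary examples are within $O(N^{-2})$ of their expectations.

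*The edges.* For a score $F=\theta+\lambda\cdot u$, let $\bar\lambda$ be the mean of the $\lambda_j$, and define
$$\xi_j=\xi_j^0+\lambda_j-\bar\lambda,\qquad q_j=1-g\xi_j/\mu .$$
Call $F$ *admissible* if $\bar\lambda\le\Lambda+1$ and $\|\xi\|_\infty\le4\mu$. Consider the weights produced by an admissible score.

Within class $y$, the ordinary examples have weights proportional to $e^{-\zeta\cdot z}$, where $\zeta=b_y(\xi-\xi^0)$. This reweighting turns $P_{b_y\xi^0}$ into $P_{b_y\xi}$ and leaves the law of $z'$ unchanged. Its normalising factor is at least $e^{-6K}$.

The twin's weight, divided by that of any ordinary example of its class, is
$$\exp\big(b_y\bar\lambda(K-yk)+O(1)\big)=O(n^y/N^2),$$
by (6). So the twin carries only an $O(N^{-2})$ share of its class. Lemma 4.2 now gives the $Q$-edges
$$\operatorname{edge}(u_j)=\mu-\Big(\frac\pi\beta+1-\pi\Big)\xi_j+O(\mu^2),\qquad\operatorname{edge}(v_j)=\Big(2-\frac2K\Big)\mu+O(\mu^2).\tag{7}$$
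The constants have edges $\pm(2\pi-1)$. If $|2\pi-1|\le11\mu$, then (7) implies
$$|\operatorname{edge}(u_j)/\mu-q_j|\le C/(2N)\tag{8}$$
for some $C\ge1$ depending only on $K$. We apply Lemma 4.3 with this $C$ and $\delta=1/K$.

*The induction.* Initially $F=0$, and $q$ is the starting vector of Lemma 4.3. Suppose that a round begins with $F=\theta+\lambda\cdot u$, with $\bar\lambda\le\Lambda$, and with $q$ obtained by $C$-moves. The lemma shows that $F$ is admissible. If the round picks a constant, then $\lambda$ and $q$ do not change.

Suppose it picks a feature or its negation. By (7) these all have edge at most $5\mu+O(\mu^2)$, so $|2\pi-1|\le6\mu$. By (8) and the lemma, the best $u_j$ has edge at least $(2-1/K)\mu-O(\mu^2)$. This exceeds the edge of every $\pm v_l$ and every $-u_l$. The round therefore picks some $u_j$, and (8) gives $q_j\ge\max_lq_l-C/N$.

A step of size $\alpha$ adds $d=g\alpha/(\mu N)$ to every coordinate of $q$ and subtracts $Nd$ from $q_j$. Let $\alpha$ range over $[0,5\mu/(2g)]$, so that $Nd\le5/2$. All coordinates of $q$ stay in $[-1,3]$, and hence the score stays admissible. The log-odds of $\pi$ change by at most $2\alpha$, so $2\pi-1$ changes by at most $\alpha\le5\mu$. Thus (8) holds throughout the range.

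At the right endpoint $q_j\le9/4-5/2+O(1/N)$, so the edge of $u_j$ is negative there. The line search consequently stops inside the range, where that edge is zero. By (8) it leaves $|q_j|\le C/N$. The round is a $C$-move, and the induction continues.

*The count.* By Lemma 4.3, each round raises $\bar\lambda$ by at most $(2+1/K)\mu/(gN)$. Hence no $v$-feature is used in any round whose index is at most
$$\frac{\Lambda gN}{(2+1/K)\mu}=\frac{gN^2(X+Y)}{(2K+2)(2K+1)} .$$
Since $n^\pm>N^{6/\varepsilon}$, we have $g(X+Y)\ge(1-\varepsilon/3)\gamma^2T_\beta$. Also $N\gamma\ge2K-2-2\gamma$. By (5), the displayed quantity is at least $(1-\varepsilon)T_\beta$ for small $\gamma_0$. ∎

The theorems also apply to target error rates. The proof of Theorem 3.2 gives class error rates below $\varepsilon_+$ and $\varepsilon_-$ when $n^\pm$ is replaced by $1/\varepsilon_\pm$. Conversely, replicating each class of the hard set turns the twins into fixed fractions of their classes, while only changing the initial class weights.

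From the balanced start, both theorems remain true if the weak learner minimises $Z_t$ directly, the selection rule used in [5]. This is immediate for Theorem 3.2. For Theorem 4.1, while $|2\pi-1|\le11\mu$ all edges are $O(\mu)$ and $m_2/m_1=\pi/\beta+1-\pi\ge1/3$. Then (3) gives
$$1-\min_\alpha Z(\alpha)=(1+O(\mu))\,\frac{m_1^2r^2}{2m_2}$$
for each hypothesis of edge $r\ge0$. Minimising $Z_t$ therefore maximises the edge to within $O(\mu^2)$. The induction tolerates this error after enlarging $C$, and it maintains $|2\pi-1|\le11\mu$.

## 5 Margins and Tuning

The analysis in [2] motivates ThetaBoost through margin maximisation. With the threshold placed midway, the margin obtained is
$$\rho_T=\frac{\min_{y_i=1}F_T(x_i)-\max_{y_i=-1}F_T(x_i)}{2\sum_{t\le T}\alpha_t}.$$
Other thresholds between the classes share the same total $2\rho_T$ differently.

**Theorem 5.1** *Fix $\beta\ge1$ and $\varepsilon\in(0,1/2)$, and let $\gamma$ be small enough in terms of both. Under rule Q, for any $w^\pm$, every training set with margin $\gamma$ has $\liminf_T\rho_T\ge(1/2-\varepsilon)\gamma$. Some Boolean training set with margin $\gamma$ has $\limsup_T\rho_T\le(1/2+\varepsilon)\gamma$.*

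**Proof**: For the example, use the construction of Section 4 without the twins, taking $K$ large enough that $K/(2K-2)<1/2+\varepsilon$. The restriction on $\bar\lambda$ was needed only for the twins, so the induction never ends.

Two constant rounds cannot be consecutive, and every other round raises $\bar\lambda$ by at least $\mu/N$. Hence $\bar\lambda\to\infty$. The numerator of $\rho_T$ is $2K\bar\lambda+O(1)$ and the denominator is at least $2N\bar\lambda$. Thus $\limsup\rho_T\le\mu\le(1/2+\varepsilon)\gamma$.

For the guarantee, let $G$ be the numerator of $\rho_T$. Keep only the lowest positive and the highest negative in (2). Their sum is at least their geometric mean with exponents $\beta/(1+\beta)$ and $1/(1+\beta)$, so
$$\prod_tZ_t\ge\min(w^+,w^-)\,e^{-G/(1+\beta)}.$$
Also $\alpha_t\ge\ln(1/Z_t)$, so $\sum_t\alpha_t\to\infty$ by Lemma 3.1. It suffices to show that in every round
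$$R_t:=\frac{(1+\beta)\ln(1/Z_t)}{2\alpha_t}\ge(1/2-\varepsilon)\gamma .$$

Suppose first that $\alpha_t\le\varepsilon$. By (3), $1-Z_t\ge e^{-\varepsilon}\alpha_tm_1r/2$. The constants are available, so $|2\pi-1|\le r$ and
$$1/m_1=\beta\pi+1-\pi\le(1+\beta)(1+r)/2.$$
Hence $R_t\ge e^{-\varepsilon}r/(2+2r)$. Since $r\ge\gamma$, this is enough when $\gamma\le\varepsilon$.

For $\alpha_t>\varepsilon$ we bound $R_t$ below by a positive constant depending only on $\beta$ and $\varepsilon$, which is enough for small $\gamma$. Put $A=2\beta\ln(1+\beta)$. If $\alpha_t\le A$, then (3) gives $(1-Z_t)/\alpha_t\ge\varepsilon e^{-A}/(2\beta^2)$.

If $\alpha_t>A$, note that the examples classified correctly by $h_t$ have $Q_{t+1}$-weight $1/2$, and hence $D_{t+1}$-weight at least $1/(1+\beta)$. That weight is also at most $e^{-\alpha_t/\beta}/Z_t$. Therefore $\ln(1/Z_t)\ge\alpha_t/(2\beta)$. ∎

We finish by comparing ThetaBoost with arbitrary voting methods. Let $T_*$ be the first term on the right of (1). The argument adapts the independent-hypothesis lower bounds of [1, 3] to two kinds of error.

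**Theorem 5.2** *Fix $c\ge1$ and $\varepsilon\in(0,1)$. Let $\gamma$ be sufficiently small, and then let $n$ be sufficiently large. There is a Boolean training set with $n^+=n$, $n^-=\lceil n^c\rceil$ and margin $\gamma$ that no linear combination of at most $(1-\varepsilon)T_*$ stumps separates.*

**Proof**: Put $\gamma'=(1+\varepsilon/4)\gamma$ and $T=\lfloor(1-\varepsilon)T_*\rfloor$. Give each example $N=\lceil\ln^2n\rceil$ independent features with $E[yx_j]=\gamma'$. By Hoeffding's inequality, their average has margin $\gamma$ on all examples with probability tending to one.

For any $T$ features, the likelihood ratio of the two classes increases with their sum $S$. Let $\tau=\gamma'(\sqrt c-1)/(\sqrt c+1)$. By the Neyman–Pearson lemma, a fixed classifier using these features either errs on a positive with probability at least $p_+=P_+(S\le\tau T)$, or errs on a negative with probability at least $p_-=P_-(S>\tau T)$.

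Cramér's theorem for the binomial distribution gives, as $n\to\infty$,
$$\ln(1/p_\pm)=\big(1+O(\gamma^2)+o(1)\big)\,T(\gamma'\mp\tau)^2/2\le(1-\varepsilon/3)\ln n^\pm .$$
The classifier is therefore consistent with probability at most $\exp(-n^{\varepsilon/3})$. For $T\ge2$ there are at most $2^{T^2}$ threshold functions of $T$ Boolean variables [7]. A union bound over at most $N^T2^{T^2}=e^{O(\ln^2n)}$ classifiers completes the proof. ∎

With $\beta=\sqrt{\ln n^-/\ln n^+}$, Theorem 3.2 gives separation after any number of rounds exceeding $(1+4\gamma/3)T_*$. This matches Theorem 5.2 in the leading constant, and the tuning requires no knowledge of $\gamma$.

By Theorem 4.1, no other fixed $\beta$ matches it. In particular, AdaBoost with any class weights and the best threshold needs, in the worst case, asymptotically at least $2(1+c)/(1+\sqrt c)^2$ times as many rounds.

## 6 Discussion

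For small margins and large classes, the number of rounds of the repaired ThetaBoost is now determined to leading order. Exhaustive search, different class weights and a better threshold all leave the lower bound intact. For speed, the ratio of the exponents should be set from the class sizes, and setting it to a large loss ratio can cost a proportional number of rounds.

These results concern worst-case behaviour on the training set, and do not rank the algorithms by test loss. The exact constant for a fixed margin bounded away from zero remains open.
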